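# On a Bounded Domain, Every Piecewise Linear Classifier Has a MaxPool Network with Complete Neuron-Wise ℓp Verification

Claude

*Autonomous unpublished manuscript*

## Abstract

Verifiers that relax one neuron at a time are fast but incomplete. This remains true for Ti-Lin, the neuron-wise tightest linear approximation of MaxPool. We show that the loss can be removed by changing the network that implements the classifier. Every continuous piecewise linear function is computed by a constant-depth MaxPool network on which Ti-Lin, unchanged, returns the exact output range on every box and every $\ell_1$ ball. Given also $1<p<\infty$ and a bounded input domain, every piecewise linear classifier has a MaxPool network with the same softmax outputs whose certified radius equals its true robust radius throughout the domain, in $\ell_1$, $\ell_p$ and $\ell_\infty$ at once. For $\ell_p$, the verifier additionally optimizes the lower slopes of the first pooling layer. The key step is a finite separation theorem for balls in a hyperplane arrangement. We also prove that ReLU cannot replace MaxPool, that exact output ranges are in general impossible for $1<p<\infty$, and that completeness fails for a mixed norm. The positive results are existence theorems: the networks use skip connections and large pooling windows, and may be very large.

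## 1. Introduction

Exact robustness verification is NP-hard [9], so scalable verifiers enclose each non-linear neuron between linear bounds. For MaxPool, a sequence of works has tightened these bounds [5, 15, 18]. Xiao et al. [17] found the pair with the smallest over-approximation zone and built the verifier Ti-Lin on it. Their aim is to bring the certified radius $\epsilon_{cert}$ closer to the true robust radius $\epsilon_r$. A gap remains even with the tightest bounds, which raises the following question.

*Is the gap forced by the classifier, or only by the network chosen to implement it?*

For ReLU networks, some loss is forced. No ReLU network computing $\max(x,y)$ is bounded exactly on all boxes, even by the best single-neuron relaxation [4]. Exactness has been recovered by taking convex hulls of whole layers [10]. These results suggest that neuron-wise reasoning is too weak.

We prove that it suffices for $\ell_p$ robustness when MaxPool is kept as a neuron of its own. The table shows what one well-chosen network can achieve for an arbitrary continuous piecewise linear (CPWL) function.

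| Neuron-wise verification | $p\in\{1,\infty\}$ | $1<p<\infty$ |
|---|---|---|
| MaxPool, exact radius | **yes**, by Ti-Lin | **yes** on bounded domains, by Ti-Lin with optimized first-layer slopes |
| MaxPool, exact output range | **yes**, by Ti-Lin | no |
| ReLU, exact radius | no | no |

The hardest case is $1<p<\infty$. A round ball can touch a corner of the decision boundary from a continuum of directions, and one finite network must certify all these balls, for every class. We handle this with a geometric theorem. In a bounded region, finitely many convex polyhedra separate all pairs of round balls that share no cell of a given hyperplane arrangement. The theorem holds for any compact family of smooth, strictly convex norms. Thus a single network can also serve all ellipsoids of bounded eccentricity, in every orientation.

In summary, on a bounded domain no piecewise linear classifier is beyond the reach of neuron-wise $\ell_p$ verification. This is consistent with NP-hardness, because the cost moves into the network.

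## 2. Related work

**Robustness verification for MaxPool-based networks.** CNN-Cert [5], DeepPoly [15], MaxLin [18] and Ti-Lin [17] give linear bounds for MaxPool, and $\alpha$-CROWN [19] optimizes the slopes of linear bounds. Salman et al. [14] identified the precision barrier of single-neuron relaxations. These works treat the network as fixed.

**Expressivity under convex relaxations.** Interval-certified ReLU networks are universal approximators [3, 16], with an arbitrarily small positive error. The error cannot in general be removed, either for intervals [11] or for the triangle relaxation [4]. Mao et al. [10] obtain exact bounds from a moderately enlarged ReLU network and an expensive layerwise multi-neuron relaxation. Our result makes the opposite trade, with a large network and a neuron-wise verifier. Lipschitz networks [2, 21] can approximate the distance to the decision boundary. The Euclidean distance is generally not piecewise linear, so this does not give exact $\ell_2$ radii.

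**Closest ideas.** Anderson et al. [1] showed that the min–max form of a CPWL function gives its exact minimum over a convex set. Their certificate protects one class of a binary classifier. We use this form and its dual as two of our three components. Theorem 4 shows that the two cannot simply be merged into one network that is exact on both sides. Our construction for boxes is related to tight decomposition functions [20], which exist for general maps but are defined through optimization problems. It is also related to the use of redundant terms in hazard-free circuits [7, 8].

## 3. Preliminaries

### 3.1 Certified robustness bound

A *MaxPool network* on input $x\in\mathbb R^n$ is a finite sequence of gates $z=\max(a_1,\dots,a_k)$. Each *argument* $a_i$ is an affine function of $x$ and of earlier gates. Each output is an affine function of $x$ and the gates. A gate is *first-layer* if its arguments involve only $x$. The *depth* is the largest number of gates on a path, and the *size* is the total number of arguments. Networks with scalar activations are defined in the same way, with gates $z=\psi(a)$.

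**Definition 1 (Robust and certified radius).** Let $F:\mathbb R^n\to\mathbb R^m$, $m\ge2$, have a unique largest output $F_t$ at $x_0$, and fix a norm. The radius $\epsilon_r$ is the supremum of the $\epsilon$ such that $F_t>F_i$ for all $i\ne t$ on the closed ball $\mathbb B(x_0,\epsilon)$. A verifier returns output intervals $[L_i,U_i]$ on this ball. The radius $\epsilon_{cert}$ is the supremum of the $\epsilon$ for which $L_t>U_i$ for all $i\ne t$.

### 3.2 Linear approximation

**Definition 2 (Neuron-wise verifier).** Given a compact convex input region $K$, the verifier maintains a convex set $R$ of *feasible* values of the input and the gates, starting from $R=K$. For each gate in turn, it does the following.

1. It chooses intervals $[l_i,u_i]$ containing the ranges of the arguments on $R$.
2. It chooses a convex set $\Gamma$ containing the graph of the gate over $\prod_i[l_i,u_i]$.
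3. It adds the constraint $(a,z)\in\Gamma$.

It returns intervals containing the ranges of the outputs on $R$.

This covers interval propagation, DeepPoly, $\alpha$-CROWN and the triangle LP.

**Ti-Lin** [17, Theorem 1] takes $\Gamma$ to be the region between two planes. Let $u_i\ge u_j\ge u_k$ be the three largest upper endpoints, and put $\tau=\max(u_k,\max_q l_q)$. On the box, the four cases of that theorem can be written together as

$$a_{q^*}\ \le\ z\ \le\ \tau+\sum_{q\in\{i,j\}}\frac{(u_q-\tau)_+}{u_q-l_q}\,(a_q-l_q).\tag{1}$$

Here $q^*$ maximizes the midpoint $(l_q+u_q)/2$, with ties broken arbitrarily. A term with $l_q=u_q$ is read as zero.

**$\alpha$-Ti-Lin** differs only at first-layer gates. There, in the spirit of [19], the lower plane is a convex combination of the arguments whose minimum over $K$ is largest. Finding it takes one convex program per gate. By the minimax theorem, this minimum equals $\min_K\max_q a_q$.

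### 3.3 Computing certified results

Both verifiers compute intervals by back-substitution, which returns the exact range of an affine expression on $R$. Indeed, over each feasible value of the earlier variables, the last gate ranges over the nonempty interval between its two planes. It can therefore be eliminated according to the sign of its coefficient. For the same reason, adding a gate never changes an earlier interval.

Write $M(a_1,\dots,a_k)$ for the gate in which every argument is listed three times. Its three largest upper endpoints coincide, so (1) becomes

$$a_{q^*}\le M(a_1,\dots,a_k)\le\max_q u_q.\tag{2}$$

Its interval is thus $[l_{q^*},\max_q u_q]$. Under $\alpha$-Ti-Lin, a first-layer gate $M$ receives its exact range on $K$.

## 4. Completely verifiable MaxPool networks

### 4.1 Completeness property

Call a norm *round* if its unit ball is strictly convex and has a unique supporting hyperplane at each boundary point. A family of round norms is *compact* if its unit balls form a compact set in the Hausdorff metric. Examples are the $\ell_p$ norms with $p\in[p_1,p_2]\subset(1,\infty)$, and the ellipsoidal norms with all semiaxes in $[1,\kappa]$.

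**Theorem 1.** *Let $f:\mathbb R^n\to\mathbb R$ be CPWL, let $\Omega\subset\mathbb R^n$ be bounded, and let $\mathcal Q$ be a compact family of round norms. Some MaxPool network of depth at most 13 computes $f$ and has both of the following properties.*

*(a) On every box and every $\ell_1$ ball $K$, both Ti-Lin and $\alpha$-Ti-Lin return exactly $[\min_Kf,\max_Kf]$.*

*(b) On every closed ball $K$ of a norm in $\mathcal Q$ with center in $\Omega$, $\alpha$-Ti-Lin returns $L>0$ if $f>0$ on $K$, and $U<0$ if $f<0$ on $K$.*

*If only (a) is required, then for fixed $n$ the size can be polynomial in the number of affine pieces of $f$.*

The proofs of the theorems and lemmas are in the Appendix. The proof of (b) uses compactness and gives no bound on the size.

**Corollary 1.** *For every CPWL classifier $F$, and $\Omega,\mathcal Q$ as above, there is a MaxPool network with the same softmax outputs as $F$ such that $\epsilon_{cert}=\epsilon_r$ at every uniquely classified point of $\Omega$. This holds under Ti-Lin for $\ell_1$ and $\ell_\infty$. It holds under $\alpha$-Ti-Lin for $\ell_1$, $\ell_\infty$ and every norm in $\mathcal Q$.*

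*Proof.* Let $s(x)$ be the mean of the two largest coordinates of $F(x)$. Apply Theorem 1 to each CPWL function $F_i-s$, and place the networks side by side. Subtracting $s$ does not change the softmax. If $F_t>F_i$ on a ball for all $i\ne t$, then $F_t-s>0>F_i-s$ there. Hence $L_t>0>U_i$. ∎

### 4.2 Exact interval propagation with Ti-Lin

The first obstacle is that Ti-Lin selects the argument with the largest midpoint, which need not have the largest lower endpoint. Redundant gates can correct this choice.

**Lemma 1.** *Let each of $a_1,\dots,a_k$ be a gate or the negative of a gate, with interval $[l_i,u_i]$. Define*

$$y=M(a_1,\dots,a_k),\qquad J=3y-2M(y),\qquad b_i=M(a_i,J),$$

$$\mathrm{MAX}(a_1,\dots,a_k)=M(b_1,\dots,b_k).$$

*Then $\mathrm{MAX}$ computes $\max_i a_i$, and both verifiers give it the interval $[\max_i l_i,\max_i u_i]$.*

As a toy example, take $a_1\in[0,10]$ and $a_2\in[4,5]$. The gate $y$ selects $a_1$ and gets $[0,10]$. The expression $J$ has the same true value as $y$, but its interval is $[-20,10]$, so it is never selected. Then $b_1$ gets $[0,10]$ and $b_2$ gets $[4,10]$. The last gate selects $b_2$ and returns $[4,10]$.

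### 4.3 Finite separation of round balls

The *cells* of a finite set $\mathcal H$ of hyperplanes are the connected components of the complement of their union. Two sets are *$\mathcal H$-disjoint* if no cell meets both. A closed convex polyhedron *separates* two sets if it contains one of them and is disjoint from the other.

**Theorem 2.** *Let $\mathcal H$ be a finite set of affine hyperplanes, $\mathcal Q$ a compact family of round norms, and $X$ a bounded set. There is a finite family of convex polyhedra such that any two $\mathcal H$-disjoint open balls in $X$, of norms in $\mathcal Q$, are separated by one of them.*

Half-spaces would not suffice. Let $\mathcal H$ be the two axes of the plane. Take a disc whose center is in the positive quadrant and whose boundary passes through the origin. Only its tangent at the origin separates it from discs arbitrarily close to the origin in the negative quadrant, and this tangent varies continuously with the disc. The negative quadrant itself separates all such pairs.

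The network of Theorem 1 is the median of three subnetworks. The first computes $f$ and has exact lower bounds. The second computes $f$ and has exact upper bounds. The third is built from Theorem 2 and only has the correct certified sign. Two of the three values always equal $f$, so the median computes $f$. On each robust ball, two of the three signs are certified, so the sign of the median is certified too.

## 5. Limits of neuron-wise verification

Xiao et al. [17] observed experimentally that rewriting MaxPool with ReLUs loses precision. No such rewriting can preserve completeness in general, even if it only has to preserve the decisions.

**Theorem 3.** *For each $p\in[1,\infty]$ there is an open wedge $A\subset\mathbb R^2$ with the following property. Take any two-class ReLU network with $F_1>F_2$ exactly on $A$, and any neuron-wise verifier. Then $\epsilon_{cert}<\epsilon_r$ in $\ell_p$ at all points of the bisector of $A$ close enough to the apex. For $p\in\{1,\infty\}$, this holds with arbitrary continuous scalar activations.*

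Part (b) of Theorem 1 cannot be strengthened to exact ranges, or extended to all norms. Write $\operatorname{med}$ for the median of three numbers.

**Theorem 4.** *Let $1<p<\infty$ and $f(x,y)=\operatorname{med}(x,y,2y)$. Fix any neuron-wise verifier.*

*(a) Every MaxPool network computing $f$ receives an inexact output interval on some unit $\ell_p$ ball centered in $[-2,2]^2$.*

*(b) Equip $\mathbb R^3$ with the norm $\|(x,y)\|_p+|w|$. For every MaxPool network with the same sign as $f(x,y)-w/2$, there is a unit ball centered in $[-2,2]^3$ on which the sign is constant and nonzero but is not certified.*

## 6. Conclusion

On a bounded domain, every piecewise linear classifier has a MaxPool implementation on which neuron-wise linear approximation certifies the true $\ell_p$ radius. No branching or multi-neuron constraint is needed. We leave open how large the network must be for $\ell_2$, whether slope optimization is necessary there, and whether training can find such networks.

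## 7. Appendix

### 7.1 Proof of Lemma 1

The true values of $y$, $J$ and every $b_i$ equal $\max_i a_i$. None of the new gates is first-layer, so both verifiers use (2).

Put $l^*=\max_i l_i$ and $u^*=\max_i u_i$. The interval of $y$ is $[l,u^*]$ for some $l\le l^*$. Let $w=u^*-l$. The only constraint on $M(y)$ is $y\le M(y)\le u^*$. Hence $J$ has interval $[l-2w,u^*]$, with midpoint $l-w/2$.

Every $b_i$ therefore has upper endpoint $u^*$. Its lower endpoint is $l_i$ or $l-2w$, and so is at most $l^*$. Choose $i$ with $l_i=l^*$. If $w>0$, the midpoint of $a_i$ is at least $l^*>l-w/2$, so $b_i$ selects $a_i$. If $w=0$, then $l-2w=l^*$. In either case $b_i$ has lower endpoint $l^*$.

All arguments of the last gate have the same upper endpoint. It therefore selects one with the largest lower endpoint, which is $l^*$. ∎

We also set $\mathrm{MIN}(a_1,\dots,a_k)=-\mathrm{MAX}(-a_1,\dots,-a_k)$. Each of these constructions adds four layers.

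### 7.2 Proof of Theorem 1

Let $W$ be the matrix whose rows are the vectors $\pm e_i$ and all vectors in $\{\pm1\}^n$. A *$W$-polytope* is a nonempty set $\{x:Wx\le b\}$. Points, boxes and $\ell_1$ balls are $W$-polytopes. For a finite set $S$ of affine functions, $\max S$ and $\min S$ denote the pointwise maximum and minimum.

**Lemma 2.** *There is a finite set $\widehat S$ with $S\subseteq\widehat S\subseteq\operatorname{conv}S$ such that every $W$-polytope $K$ satisfies*

$$\min_K\max S=\max_{a\in\widehat S}\min_Ka,\qquad \max_K\min S=\min_{a\in\widehat S}\max_Ka.$$

*Proof.* Write the members of $S$ as $a_i(x)=v_i\cdot x+\beta_i$. By linear programming duality,

$$\min_K\max S=\max\Big\{\sum_i\lambda_i\beta_i-\mu\cdot b\ :\ \lambda,\mu\ge0,\ \sum_i\lambda_i=1,\ \sum_i\lambda_iv_i+W^{\top}\mu=0\Big\}.$$

The dual polyhedron contains no line and does not depend on $b$. So the optimum is attained at one of finitely many fixed vertices. Put $a=\sum_i\lambda_ia_i$ into $\widehat S$ for each vertex. For an optimal vertex and $x\in K$,

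$$a(x)=\sum_i\lambda_i\beta_i-\mu\cdot Wx\ \ge\ \min_K\max S.$$

Every $a\in\operatorname{conv}S$ satisfies $a\le\max S$, so the first identity follows. For the second, apply the same argument to $-S$ and add the negatives of the resulting functions. Finally add $S$ itself. ∎

A *feature* is a function $\max S$ or $\min S$. A *lattice formula* is an expression $G=\Phi(g_1,\dots,g_k)$, where the $g_i$ are features and $\Phi$ is built from max and min. Put

$$\underline G(K)=\Phi(\min_Kg_1,\dots,\min_Kg_k),\qquad \overline G(K)=\Phi(\max_Kg_1,\dots,\max_Kg_k).$$

**Lemma 3.** *Every lattice formula $G$ is computed by a network of depth at most 13 with output interval $[\underline G(K),\overline G(K)]$. This holds under Ti-Lin for all $W$-polytopes $K$, and under $\alpha$-Ti-Lin for all compact convex $K$.*

*Proof.* Implement a feature $g=\max S$ as the $\mathrm{MAX}$ of the first-layer gates $M(S)$ and $M(a)$, $a\in\widehat S$. By Lemma 1, its upper endpoint is $\max_Kg$, and its lower endpoint is the largest lower endpoint of these gates. Under $\alpha$-Ti-Lin, the gate $M(S)$ has lower endpoint $\min_Kg$. On a $W$-polytope, some $M(a)$ has this lower endpoint by Lemma 2. So $g$ receives its exact range, at depth 5. Features $\min S$ are handled by negation.

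By distributivity, $\Phi$ is a maximum of minima of its variables. Implement it with $\mathrm{MIN}$ and $\mathrm{MAX}$ in eight more layers, and apply Lemma 1. ∎

**Step 1: two formulas for $f$.** By [12], $f=\max_j\min S_j$ for finitely many sets $S_j$ of affine pieces of $f$. For each tuple $\sigma\in\prod_j\widehat S_j$, define the feature $C_\sigma=\max_j\sigma_j$. Since $\sigma_j\ge\min S_j$, we have $C_\sigma\ge f$.

Given a $W$-polytope $K$, Lemma 2 provides $\sigma_j$ with $\max_K\sigma_j=\max_K\min S_j$ for every $j$. This tuple satisfies $\max_KC_\sigma=\max_Kf$. Points are $W$-polytopes, so the formula $G_1=\min_\sigma C_\sigma$ computes $f$. Moreover,

$$\underline{G_1}(K)=\min_Kf\ \text{ for all }K,\qquad \overline{G_1}(K)=\max_Kf\ \text{ for $W$-polytopes}.\tag{3}$$

Applying this to $-f$ and negating gives a formula $G_2$ that computes $f$ and satisfies

$$\overline{G_2}(K)=\max_Kf\ \text{ for all }K,\qquad \underline{G_2}(K)=\min_Kf\ \text{ for $W$-polytopes}.\tag{4}$$

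**Step 2: a formula for the sign.** Call a ball from part (b) *positive* or *negative* if $f$ has that strict sign on it. We construct a formula $G_3$ with

$$\underline{G_3}(K)>0\ \text{ for positive }K,\qquad \overline{G_3}(K')<0\ \text{ for negative }K'.\tag{5}$$

If one kind of ball does not occur, a constant works. Otherwise every such ball misses a fixed point of the opposite sign. Since $\Omega$ is bounded and $\mathcal Q$ is compact, all these balls lie in a bounded set. Enlarge each slightly to an open ball on which the sign is unchanged, keeping them all in one bounded set $X$.

Let $\mathcal H$ consist of the zero sets of the nonconstant affine pieces of $f$. A boundary point of $\{f>0\}$ is a limit of points at which $f$ is positive and equals one fixed piece. That piece vanishes at the limit, so it is nonconstant, and the point lies on a hyperplane of $\mathcal H$. Hence no cell meets both $\{f>0\}$ and $\{f<0\}$. An enlarged positive ball and an enlarged negative ball are therefore $\mathcal H$-disjoint.

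Apply Theorem 2. Write each separating polyhedron as $\{g\le0\}$, where $g$ is a maximum of nonconstant affine functions. Then $g<0$ on its interior and $g>0$ outside it. The functions $\pm g$ form a finite set $\mathcal G$ of features. For every positive $K$ and negative $K'$, some member of $\mathcal G$ is positive on $K$ and negative on $K'$.

Let $\mathcal G(K)=\{g\in\mathcal G:g>0\text{ on }K\}$, and define

$$G_3=\max_{K\text{ positive}}\ \min_{g\in\mathcal G(K)}g.$$

There are only finitely many distinct terms. On a positive ball $K$, every feature in the term of $K$ has positive minimum. On a negative ball $K'$, every term contains a feature with negative maximum. This proves (5).

**Step 3: the median.** Apply Lemma 3 to

$$G=\operatorname{med}(G_1,G_2,G_3)=\max_{i<j}\min(G_i,G_j).$$

It computes $f$ because $G_1$ and $G_2$ do. Each of its endpoints is the median of the three corresponding endpoints. On a $W$-polytope, two of the three are exact by (3) and (4), which proves (a). On a positive ball, $\underline{G_1}$ and $\underline{G_3}$ are positive. On a negative ball, $\overline{G_2}$ and $\overline{G_3}$ are negative. This proves (b).

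**Size.** For (a) alone, $G_1$ suffices. Fix $n$, and let $f$ have $q$ affine pieces. We use the fact that $N$ hyperplanes in a fixed dimension $d$ determine $O(N^d)$ sign patterns [6].

The pieces have a fixed order on each cell of the arrangement of their pairwise equalities. So one set $S_j$ per cell suffices, which gives $O(q^{2n})$ sets. The dual polyhedron in Lemma 2 has $n+1$ equations. Its number of vertices, and hence $|\widehat S|$, is therefore polynomial in $|S|$.

Which vertices are optimal depends only on the signs of polynomially many affine functions of $b$, and $b$ has fixed dimension. Thus polynomially many tuples $\sigma$ serve all $W$-polytopes in Step 1. Discarding the others leaves a network of size polynomial in $q$. ∎

### 7.3 Proof of Theorem 2

In this subsection a *ball* is an open set $K=c+r\operatorname{int}Q$, where $r>0$ and $Q$ is a unit ball from $\mathcal Q$. A *limit ball* is a closed set $K_0=c_0+r_0Q_0$ with $r_0\ge0$. "For $K$ near $K_0$" means for all balls whose parameters lie in some neighborhood of $(c_0,r_0,Q_0)$. We write $|\cdot|$ for a fixed Euclidean norm and use three elementary facts.

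- An interior point of $K_0$ lies in every $K$ near $K_0$.
- A closed set disjoint from $K_0$ is disjoint from every $K$ near $K_0$.
- A linear quotient map sends $\mathcal Q$ to a compact family of round norms, and balls to balls. Indeed, supporting hyperplanes pull back to supporting hyperplanes, and open segments lift to open segments in the interior.

Let $\operatorname{St}(K)$ be the union of the closures of the cells that meet $K$. Balls are open, so $\mathcal H$-disjoint balls satisfy $K'\cap\operatorname{St}(K)=\emptyset$. Let $\mathcal H_v$ be the set of hyperplanes of $\mathcal H$ through $v$.

**Lemma 4 (Localization).** *Let $v\in K_0$, and let $O$ be an open convex neighborhood of $v$ meeting no hyperplane of $\mathcal H\setminus\mathcal H_v$. For $K$ near $K_0$, every cell $C$ of $\mathcal H_v$ that meets $K$ also meets $K\cap O$. Consequently, if $v\in K_0\cap K_0'$, then $\mathcal H$-disjoint balls near $K_0$ and $K_0'$ are $\mathcal H_v$-disjoint.*

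*Proof.* Fix one of the finitely many cells $C$. Its closure contains $v$. If $\overline C\cap K_0=\{v\}$, then the closed set $\overline C\setminus O$ misses $K_0$, so it misses every nearby $K$.

Otherwise take $y\ne v$ in $\overline C\cap K_0$. By strict convexity, the open segment from $v$ to $y$ lies in $\operatorname{int}K_0$. So the open set $O\cap\operatorname{int}K_0$ meets $\overline C$, and hence meets $C$. A point of this intersection lies in every nearby $K$.

The last assertion follows because $C\cap O$ lies in a single cell of $\mathcal H$. ∎

In Lemmas 5–7, all hyperplanes of $\mathcal H$ pass through the origin of the ambient space $V$. Cells and the sets $\operatorname{St}(K)$ are then cones. Multiplying $K$ by a positive number does not change which cells it meets.

**Lemma 5 (Tangency).** *Let $h\ne0$ be linear, $r_0>0$, and $0\in K_0\subseteq\{h\ge0\}$. Then $\operatorname{St}(K)\supseteq\{h\ge0\}$ for $K$ near $K_0$.*

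*Proof.* Every ray from $0$ into $\{h>0\}$ meets $\operatorname{int}K_0$. Otherwise, separating the ray from $K_0$ would give a second supporting hyperplane at $0$. So each cell meeting $\{h>0\}$ meets $\operatorname{int}K_0$, and therefore meets every nearby $K$. The closures of these cells cover $\{h\ge0\}$. ∎

**Lemma 6 (Enclosure).** *Let $h\ne0$ be linear and $H=\ker h$. There is a finite family of polyhedral cones such that every ball $K\subseteq\{h<0\}$ has a member $D$ with*

$$K\subseteq D\subseteq\{h\le0\},\qquad D\cap H\subseteq\operatorname{St}(K).$$

*Proof.* We use induction on $\dim V\ge1$. Rescale $K$ so that $|c|+r=1$. The limit balls in $\{h\le0\}$ with this normalization form a compact set. It therefore suffices to find a finite family for the balls near each such $K_0$. By strict convexity, $K_0\cap H$ has at most one point.

*Case 1: $K_0\cap H=\emptyset$.* Choose a polytope $P\subseteq\{h<0\}$ with $K_0$ in its interior, and let $D=\operatorname{cone}P$. Then $D\cap H=\{0\}\subseteq\operatorname{St}(K)$.

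*Case 2: $K_0\cap H=\{0\}$.* The normalization forces $r_0>0$. By Lemma 5 applied to $-h$, the cone $D=\{h\le0\}$ works.

*Case 3: $K_0\cap H=\{v\}$ with $v\ne0$.* This case does not occur in dimension one. Choose $O$ as in Lemma 4. Choose a polytope $P$ with $K_0\subseteq\operatorname{int}P$ and $P\cap H\subseteq O$.

Let $\pi:V\to V/\mathbb Rv$ be the quotient map. Both $h$ and $\mathcal H_v$ descend to the quotient. Induction gives a cone $E$ for $\pi K$, drawn from a fixed finite family. Put

$$D=\operatorname{cone}P\cap\pi^{-1}E.$$

For $K$ near $K_0$ we have $K\subseteq D\subseteq\{h\le0\}$.

A nonzero point of $D\cap H$ is a positive multiple of some $y\in O\cap H\cap\pi^{-1}E$. By the property of $E$, we have $y\in\overline C$ for a cell $C$ of $\mathcal H_v$ meeting $K$. Since $O$ is open, $y$ lies in the closure of $C\cap O$. By Lemma 4, the cell of $\mathcal H$ containing $C\cap O$ meets $K$. Hence $y$ and its positive multiples lie in $\operatorname{St}(K)$. ∎

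**Lemma 7 (Separation by cones).** *A finite family of polyhedral cones separates all $\mathcal H$-disjoint pairs of balls.*

*Proof.* We use induction on $\dim V$. In dimension zero there are no such pairs. Both $\mathcal H$-disjointness and separation by a cone are unchanged when the two balls are rescaled independently. Normalize each so that $|c|+r=1$. By compactness, it suffices to treat pairs $K,K'$ near given normalized limit balls $K_0,K_0'$.

*Case 1: neither limit ball contains $0$, and no ray from $0$ meets both.* Then $0\notin\operatorname{conv}(K_0\cup-K_0')$. So some linear function $g$ is positive on $K_0$ and negative on $K_0'$. The cone $\{g\le0\}$ separates all nearby pairs.

*Case 2: neither limit ball contains $0$, and some ray from $0$ meets both.* Rescale $K_0'$ and the balls near it by a fixed factor, so that $K_0\cap K_0'$ contains a point $v\ne0$. By Lemma 4, nearby $\mathcal H$-disjoint pairs are $\mathcal H_v$-disjoint. Their images in $V/\mathbb Rv$ therefore share no cell of the quotient arrangement. Apply induction there, and take the preimages of the resulting cones.

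*Case 3: one limit ball, say $K_0$, contains $0$.* Then $r_0>0$. If $0\in\operatorname{int}K_0$, every nearby $K$ meets every cell, and there are no pairs to separate. Otherwise choose a linear $h\ne0$ with $K_0\subseteq\{h\ge0\}$, and put $H=\ker h$.

Let $K$ be near $K_0$ and $\mathcal H$-disjoint from $K'$. Lemma 5 gives $K'\subseteq\{h<0\}$. Lemma 6 then gives a cone $D$, from a fixed finite family, with $K'\subseteq D\subseteq\{h\le0\}$ and $D\cap H\subseteq\operatorname{St}(K')$. In particular, $K$ misses $D\cap H$. It remains to prove, for each of these finitely many $D$ and all $K$ near $K_0$, that

$$K\cap D\cap H=\emptyset\quad\Longrightarrow\quad K\cap D=\emptyset.\tag{6}$$

Split a finite generating set of $D$ according to whether $h$ vanishes. This gives $D=(D\cap H)+D'$, where $D'$ is a cone on which $h(d)\le-\kappa|d|$ for some $\kappa>0$.

Suppose that (6) fails for balls $K_k\to K_0$, with centers $c_k$, radii $r_k$ and norms $\gamma_k$. Choose $x_k=y_k+d_k\in K_k$ with $y_k\in D\cap H$ and $d_k\in D'$. Then $y_k\notin K_k$.

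Strict convexity gives $K_0\cap\{h\le0\}=\{0\}$, so $x_k\to0$. Since $\kappa|d_k|\le-h(x_k)$, also $d_k\to0$ and $y_k\to0$. We have $\gamma_k(x_k-c_k)<r_k\le\gamma_k(y_k-c_k)$, so convexity gives

$$\nabla\gamma_k(y_k-c_k)\cdot d_k<0.\tag{7}$$

Round norms are differentiable away from the origin. If differentiable convex functions converge pointwise to a differentiable convex function on an open convex set, their gradients converge locally uniformly [13, Theorem 25.7]. Hence $\nabla\gamma_k(y_k-c_k)$ tends to $\nabla\gamma_0(-c_0)$. This is an outer normal of $K_0$ at $0$, so it equals $-\beta h$ for some $\beta>0$. The left side of (7) is therefore at least $(\beta\kappa-o(1))|d_k|$, which is nonnegative for large $k$. This contradiction proves (6). ∎

*Proof of Theorem 2.* Now $\mathcal H$ is affine. The parameters of the balls in $X$ lie in a compact set, so it again suffices to treat pairs near given limit balls $K_0,K_0'$. If these are disjoint, one half-space separates all nearby pairs. Otherwise take $v\in K_0\cap K_0'$. By Lemma 4, nearby $\mathcal H$-disjoint pairs are $\mathcal H_v$-disjoint. Apply Lemma 7 to $\mathcal H_v$, with $v$ as the origin. ∎

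### 7.4 Proof of Theorem 3

The argument is a convex counterpart of the relative-interior argument of [11]. In the plane, a similarity maps $\ell_\infty$ balls to $\ell_1$ balls, so we may assume $p>1$. Let $A$ be the open positive quadrant and $x_0=(s,s)$, so that $\epsilon_r=s$. Put $K=\mathbb B(x_0,s)$.

We will choose a probability measure $\nu$ on $K\cap\partial A$. Write $\bar x,\bar a,\bar z$ for the $\nu$-averages of the true input, argument and gate values. We require two conditions.

1. The point $\bar x$ lies in $\operatorname{int}K$.
2. For each gate, $(\bar a,\bar z)$ lies on the graph of the activation, or in the interior of $\operatorname{conv}\{(a(x),z(x)):x\in K\}$.

An interior point of a convex hull is interior to the hull of finitely many of the points, and remains so when they are perturbed. So both conditions still hold for $\mathbb B(x_0,\epsilon)$ whenever $\epsilon\ge\epsilon_0$, for some $\epsilon_0<s$.

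For such $\epsilon$, the averaged values are feasible, by induction over the gates. Indeed, feasibility of the earlier values puts $\bar a$ in its interval. Then $(\bar a,\bar z)\in\Gamma$, either because it lies on the graph or because $\Gamma$ is convex and contains all true values. At this feasible point, $F_1-F_2$ takes its $\nu$-average, which is at most $0$. Hence $\epsilon_{cert}\le\epsilon_0<s$. It remains to choose $\nu$.

*Case 1: $p=\infty$, with any continuous activations.* Let $\nu$ be uniform on the path from $(s,0)$ through $0$ to $(0,s)$. Then $\bar x=(s/4,s/4)$ is interior to $K$. Along the path, each argument ranges over an interval $I$. The distribution of $(a,z)$ has as its support the whole graph over $I$. If the activation is affine on $I$, the mean lies on that graph. Otherwise the support is not collinear, and the mean is interior to its convex hull.

*Case 2: $1<p<\infty$, with ReLU.* Each argument $a(x)$ is CPWL. Take $s$ so small that, on a neighborhood of $[0,2s]^2$, arguments with $a(0)\ne0$ keep their sign and all others are positively homogeneous. Let $\nu$ be uniform on the two points $e=(s,0)$ and $e'=(0,s)$. Condition 1 follows from strict convexity.

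The point $(\bar a,\bar z)$ lies on the graph unless $a(e)$ and $a(e')$ have strictly opposite signs, say $a(e')<0<a(e)$. In that case $a$ is homogeneous. The ball is tangent to the axis at $e$, so it contains points $(1+\lambda)e+o(\lambda)$ as $\lambda\downarrow0$. At these points $a=(1+\lambda)a(e)+o(\lambda)>a(e)$. The same reasoning applies at $e'$. Thus $a(K)=[l,u]$ with $l<a(e')<0<a(e)<u$. The two graph points lie in the relative interiors of different sides of the ReLU triangle over $[l,u]$. Their midpoint is therefore interior to the triangle. ∎

### 7.5 Proof of Theorem 4

For $0<t<1$, put $\xi=2t+(1-(1-t/3)^p)^{1/p}$, so that $\xi\to0$ as $t\to0$. Let $K_t$ and $K_t'$ be the closed unit $\ell_p$ discs centered at $(\xi,\,2t/3+1)$ and $(-\xi,\,2t/3-1)$.

On $K_t$ we have $2y>t$, and $y\le t$ implies $x\ge2t$. On $K_t'$ we have $y<t$, and $2y\ge t$ implies $x\le-2t$. Therefore

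$$f>t\ \text{ on }K_t,\qquad f<t\ \text{ on }K_t'.\tag{8}$$

Put $\Delta_t=K_t\times\{2t\}$ and $\Delta_t'=K_t'\times\{2t\}$.

**Lemma 8.** *Fix a scalar-valued MaxPool network on $\mathbb R^3$. For all sufficiently small $t$, its neuron-wise output intervals on any region containing $\Delta_t$ and on any region containing $\Delta_t'$ intersect.*

*Proof.* We assign to each gate a function

$$\tilde z(x,y,w)=\alpha x+\varphi(y,w),\qquad \varphi\text{ Lipschitz}.\tag{9}$$

Every argument and the output then inherit a function $\tilde a$ of the same form. We maintain the following invariant for some $\rho>0$ and all small $t$. At every point of $\Delta_t$ or $\Delta_t'$ within distance $\rho$ of the origin, the values assigned so far are feasible for the corresponding region. All constants will depend only on the network and on $p$.

*Observation.* If $\tilde a$ has coefficient $\alpha\ne0$, there is $\delta>0$ such that, for small $t$, the interval of $a$ on both regions contains $[\tilde a(0)-\delta,\tilde a(0)+\delta]$.

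To see this, note that $K_t$ and $K_t'$ converge to the unit discs centered at $(0,\pm1)$. Since $p>1$, both limit discs are tangent to the $x$-axis. Each has interior points $(x,y)$ arbitrarily near the origin, with $x$ of either sign and $|y|/|x|$ arbitrarily small. At such points, $\tilde a(x,y,0)-\tilde a(0)$ has the sign of $\alpha x$. Fix one point of each sign in each limit disc. For small $t$, the points $(x,y,2t)$ lie in $\Delta_t$ or $\Delta_t'$ respectively. The invariant and continuity give the observation.

Now consider the next gate $\max(a_1,\dots,a_k)$, with $\tilde a_i=\alpha_ix+\varphi_i$. Let $m=\max_i\tilde a_i(0)$, and let $I$ be the set of indices attaining it.

*Case 1: the $\alpha_i$, $i\in I$, have a common value $\alpha$.* Shrink $\rho$ so that $\max_i\tilde a_i$ is attained in $I$ throughout the neighborhood. Set $\tilde z=\alpha x+\max_{i\in I}\varphi_i$. Then $(\tilde a,\tilde z)$ lies on the graph of the gate over its box, so it is feasible.

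*Case 2: some $i,j\in I$ have $\alpha_i\ne\alpha_j$.* We may assume $\alpha_i\ne0$. Take $\delta$ from the observation for $a_i$. Shrink $\rho$ so that every $\tilde a_q$ stays within $\delta/8$ of $\tilde a_q(0)$. Then both vectors $\tilde a\pm(\delta/2)e_i$ lie in the box of the gate.

At the first vector, the maximum is at least $m+3\delta/8$. At the second it is at least $m-\delta/8$, because of coordinate $j$. By convexity, $\Gamma$ contains a point over $\tilde a$ of height at least $m+\delta/8$. It also contains the graph point over $\tilde a$, whose height is at most $m+\delta/8$. So the constant $\tilde z=m+\delta/8$ is feasible, and it has the form (9).

This completes the induction. If the output has $\alpha\ne0$, the two intervals intersect by the observation. If $\alpha=0$, the points $(\xi,2t/3,2t)\in\Delta_t$ and $(-\xi,2t/3,2t)\in\Delta_t'$ give the same feasible output. ∎

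*Proof of (a).* Regard the network as one on $\mathbb R^3$ that ignores $w$. By (8), its true ranges on $K_t$ and $K_t'$ are disjoint. By Lemma 8, the computed intervals intersect for small $t$. So at least one of them is inexact.

*Proof of (b).* Let $B_t$ and $B_t'$ be the unit balls of the mixed norm that are concentric with $\Delta_t$ and $\Delta_t'$. They contain these discs. For $d\ge0$ we have $f(x+d,y+d)\ge f(x,y)+d$.

Take $(x,y,w)\in B_t$ and put $d=|w-2t|/2$. Then $(x,y)$ is within $\ell_p$ distance $1-2d$ of the center of $K_t$, so $(x-d,y-d)\in K_t$. By (8),

$$f(x,y)>t+d\ge w/2.$$

Symmetrically, $f(x,y)<t-d\le w/2$ on $B_t'$. So the network is positive on $B_t$ and negative on $B_t'$. By Lemma 8, its two output intervals intersect for small $t$. Hence at least one of the two signs is not certified. ∎
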